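\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ALCOu}{\mathcal{ALCO}_u}
\newcommand{\ALCOud}{\mathcal{ALCO}^{\iota}_u}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\SDL}{\Sfive_{\ALCOud}}
\newcommand{\NExp}{\textnormal{\textsc{NExpTime}}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Next}{{\bigcirc}}

\title{Non-Rigid Designators in Single-Agent S5 Free Description Logic:\\
A Short Proof of \NExp-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Names and definite descriptions, such as `the owner of the key', can pick out
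different objects in different situations, and sometimes no object. Artale and
Mazzullo showed that formula satisfiability is \NExp-complete for the
description logic $\ALCOud$ with such terms, a single $\Sfive$ modality and
constant domains. We give a short, direct proof of the upper bound; the lower
bound is inherited from $\Sfive\times\Sfive$. Starting from any model, we group
the elements by the diamond concepts they satisfy, truncate each group, and pull
worlds back along injections. One induction then shows that a satisfiable
concept with $n$ subconcepts has a model with at most $2^{n+1}$ elements and
$n2^{n+1}$ worlds. The proof needs no quasimodels, no normal form and no
elimination of descriptions. We also derive their undecidability results for
linear time, again with constant domains, from one compact version of the usual
counter machine encoding.
\end{abstract}

\section{Introduction}

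A \emph{definite description}, like `the owner of the key', identifies an object
by a property that it alone has. In a \emph{free} logic, descriptions and
individual names are allowed to lack a referent. The free description logic (DL)
$\ALCOud$~\cite{AMOW21} has both kinds of term, together with the universal
role. Under modal operators, terms can also be \emph{non-rigid}: a detective who
does not know who owns the key considers several situations possible, with a
different owner in each.

Artale and Mazzullo~\cite{AM23} introduced epistemic and temporal extensions of
$\ALCOud$ with non-rigid terms and constant domains. Their main theorem
\cite[Theorem~2]{AM23} states that formula satisfiability for the epistemic
logic $\SDL$, which has one modality, is \NExp-complete. For the upper bound,
they eliminate descriptions, prove that models are equivalent to quasimodels,
prune a quasimodel, and repair its runs by adding copies of worlds.

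Later proofs cover more logics and use more machinery. Artale, Kontchakov,
Mazzullo and Wolter~\cite[Theorem~11]{AKMW24} allow several modalities. They
remove descriptions and non-denoting names, pass to tree-shaped models, and then
construct small quasimodels. Together with Hampson~\cite{AHKMW25}, they reach
monodic first-order fragments by means of multisets of runs and weak
quasimodels. Pruning followed by an exchange of runs goes back at least to
Hampson's work on one-variable $\mathbf{K}$ with counting~\cite{Ham}. The work
closest to ours is that of G\'omez \'Alvarez and
Rudolph~\cite[Section~3.1]{GR25} on monodic $\Sfive$ over the two-variable logic
with counting, $\mathcal{C}^2$, where non-rigid terms can be simulated. They
select exponentially many worlds and close them under all permutations of the
domain that preserve diamond subformulas. This does not bound the domain. Their
complexity bound comes from a further translation into $\mathcal{C}^2$ and the
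\NExp{} bound for that logic~\cite{PH05}.

In this paper, we build a small $\SDL$ model directly from an arbitrary one. We
take from~\cite{Ham,GR25} the idea that elements satisfying the same diamond
concepts can stand in for each other. Our contribution is to use
\emph{injections from one small domain} in place of permutations. An injection
shrinks a world, keeps the referents of terms unique, and supplies a modal
witness, all in one step, so nothing has to be repaired afterwards. The upper
bound thus consists of one counting argument and one induction, and uses no
external result. The remaining ingredients are classical. Roles are treated as
in filtration, and types with a single realisation are preserved like the
`kings' of two-variable logic~\cite{GKV97}. For $\Sfive\times\Sfive$, which has
no terms, a short small model proof is given in~\cite[Example~13]{KWZ}.

We import two facts, both unrelated to designators: the \NExp-hardness of
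$\Sfive\times\Sfive$ and, for the temporal results, the undecidability of
two-counter machines. The paper~\cite{AM23} likewise takes its \NExp{} lower
bound and the latter fact from the literature.

Section~\ref{sec:prelim} defines the logics, and Section~\ref{sec:examples}
illustrates the ideas. Section~\ref{sec:epistemic} proves the main theorem.
Section~\ref{sec:temporal} recovers the temporal results of~\cite{AM23}, and
Section~\ref{sec:discussion} discusses the scope of the method.

\section{Epistemic and Temporal Free Description Logics}
\label{sec:prelim}

We work with the languages and semantics of~\cite{AM23}.

\subsection{Epistemic free description logics}

Let $A$, $r$ and $a$ range over concept, role and individual names, and let $u$
be the universal role. \emph{Terms}, \emph{concepts} and \emph{formulas} are
given by
\begin{align*}
\tau &::= a \mid \iota C,\\
C &::= A \mid \{\tau\} \mid \neg C \mid C\sqcap C \mid \exists r.C
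       \mid \exists u.C \mid \Diamond C,\\
\varphi &::= (C\sqsubseteq C) \mid C(\tau) \mid r(\tau,\tau) \mid \neg\varphi
       \mid \varphi\wedge\varphi \mid \Diamond\varphi .
\end{align*}
The symbols $\top,\bot,\sqcup,\vee,\equiv,\Box$ are the usual abbreviations.

A \emph{(partial) model} $\M=(W,\sim,\Delta,\I)$ has a non-empty set $W$ of
worlds, an equivalence relation $\sim$ on $W$, and a non-empty domain $\Delta$
shared by all worlds. For each $w\in W$, it gives sets
$A^{\I_w}\subseteq\Delta$, relations $r^{\I_w}\subseteq\Delta\times\Delta$, and
values $a^{\I_w}\in\Delta$ for some of the individual names. We put
$u^{\I_w}=\Delta\times\Delta$. The value $(\iota C)^{\I_w}$ is $d$ if
$C^{\I_w}=\{d\}$, and is undefined if $C^{\I_w}$ is not a singleton. A term
\emph{denotes} at $w$ if it has a value there. The constructors $\neg$ and
$\sqcap$ are complement and intersection, and, for $s$ a role name or $u$,
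\begin{align*}
\{\tau\}^{\I_w} &= \{\tau^{\I_w}\}\text{ if $\tau$ denotes at $w$, and }
   \emptyset\text{ otherwise},\\
(\exists s.C)^{\I_w} &= \{d\in\Delta \mid (d,e)\in s^{\I_w}
   \text{ for some } e\in C^{\I_w}\},\\
(\Diamond C)^{\I_w} &= \textstyle\bigcup_{v\sim w} C^{\I_v}.
\end{align*}
An inclusion $C\sqsubseteq D$ holds at $w$ if $C^{\I_w}\subseteq D^{\I_w}$. An
assertion $C(\tau)$ or $r(\tau_1,\tau_2)$ holds at $w$ if its terms denote at
$w$ and, respectively, $\tau^{\I_w}\in C^{\I_w}$ or
$(\tau_1^{\I_w},\tau_2^{\I_w})\in r^{\I_w}$. The connectives are classical, and
$\Diamond\varphi$ holds at $w$ if $\varphi$ holds at some $v\sim w$.

A model is \emph{total} if all individual names denote at all worlds. It obeys
the \emph{rigid designator assumption} (RDA) if each individual name that
denotes somewhere has the same value everywhere. We impose neither condition
unless we say so.

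\subsection{Temporal free description logics}

The temporal language has concepts $C\Until D$ and formulas $\varphi\Until\psi$
in place of diamonds. A \emph{trace} is defined like a model, with $(W,\sim)$
replaced by $(\mathbb{N},<)$ or by a finite non-empty initial segment of it. The
formula $\varphi\Until\psi$ holds at $t$ if $\psi$ holds at some $m>t$ and
$\varphi$ holds at all instants strictly between $t$ and $m$. Membership of an
element in $C\Until D$ is defined in the same way. The operators
$\Next C=\bot\Until C$ and $\Next\varphi=(\top\sqsubseteq\bot)\Until\varphi$
refer to the next instant, and require that it exists.

\subsection{Formula satisfiability problems and reductions}

In $\SDL$, a formula is \emph{satisfiable} if it holds at some world of some
model, and a concept is satisfiable if it is non-empty at some world of some
model. A temporal formula is satisfiable if it holds at instant $0$ of some
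trace. We write $\mathbf{LTL}$ for infinite and $\mathbf{LTL}^f$ for finite
traces, with the subscript $\ALCOu$ when descriptions are excluded.

Extensions and truth at a world depend only on its $\sim$-class. We therefore
assume that ${\sim}=W\times W$, and write $\M=(W,\Delta,\I)$. The only other
reduction we need is the standard internalisation of formulas.

\begin{lemma}\label{lem:internal}
From an $\SDL$ formula $\varphi$ one can compute in linear time a concept
$C_\varphi$ such that, in every model, $C_\varphi^{\I_w}$ is $\Delta$ if
$\varphi$ holds at $w$, and $\emptyset$ otherwise.
\end{lemma}
\begin{proof}
Replace $C\sqsubseteq D$, $C(\tau)$ and $r(\tau_1,\tau_2)$ by, respectively,
\[
\neg\exists u.(C\sqcap\neg D),\qquad \exists u.(\{\tau\}\sqcap C),\qquad
\exists u.(\{\tau_1\}\sqcap\exists r.\{\tau_2\}),
\]
and replace $\wedge$ by $\sqcap$. The three displayed concepts have the required
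property by definition, and negation, conjunction and $\Diamond$ preserve it.
\end{proof}

\section{Motivations and examples}
\label{sec:examples}

The examples in this section are not needed for the proofs.

\paragraph{Epistemic scenario.}
Suppose that anyone might be the thief, and that the accomplice is known to be
someone else:
\[
(\top\sqsubseteq\Diamond\{\mathsf{thief}\})\ \wedge\
\Box\big((\neg\{\mathsf{thief}\})(\mathsf{accomplice})\big).
\]
This holds when $W=\Delta=\mathbb{N}$ and, at world $i$, the thief is $i$ and
the accomplice is $i+1$. Merely deleting worlds and elements cannot make this
model finite: element $i$ needs world $i$, which needs element $i+1$, and so on.
However, all elements satisfy the same diamond subconcepts, so it does not
matter which of them acts as the accomplice. We can keep the elements and worlds
$0,\dots,N-1$, for any $N\ge 2$, and let $0$ stand in for the deleted element
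$N$ at world $N-1$. The injections of Section~\ref{sec:epistemic} record who
stands in for whom.

\paragraph{Temporal scenario.}
The formula
$(\neg\mathsf{Member})(\mathsf{recruit})\wedge
(\Next\mathsf{Member}\equiv\mathsf{Member}\sqcup\{\mathsf{recruit}\})$
says that a club gains exactly one member. As $\mathsf{recruit}$ is non-rigid,
this can happen again and again, so the size of the club can serve as a counter.

\section{Reasoning in epistemic free description logics}
\label{sec:epistemic}

Fix a concept $C_0$, a model $\M=(W,\Delta,\I)$, and an element $d_0$ that
belongs to $C_0$ at some world. Let $\Sigma$ be the set of subconcepts of $C_0$,
including those inside descriptions. Let $n=|\Sigma|$, and let $k$ be the number
of concepts of the form $\Diamond D$ in $\Sigma$.

The \emph{type} of $e\in\Delta$ at $w$ is $\{C\in\Sigma\mid e\in C^{\I_w}\}$.
The \emph{colour} of $e$ is the set of concepts of the form $\Diamond D$ in this
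type. Since ${\sim}=W\times W$, the colour does not depend on $w$. So $\Delta$
splits into at most $2^k$ colour classes, and at each world the members of one
class have at most $2^{n-k}$ different types.

In each colour class $K$, choose a subset $K'$ with
\[
|K'|=\min(|K|,\;2\cdot 2^{n-k}),
\]
making sure that $d_0$ is chosen. Let $\Delta'$ be the union of the sets $K'$.
Then $|\Delta'|\le 2^{n+1}$.

\begin{lemma}\label{lem:injection}
For all $w\in W$ and $d\in\Delta'$, there is an injection
$f\colon\Delta'\to\Delta$ such that:
\begin{enumerate}[label=\textnormal{\textbf{F\arabic*}},leftmargin=*,nosep]
\item\label{f:colour} $f(e)$ has the same colour as $e$, for all $e\in\Delta'$;
\item\label{f:fix} $f(d)=d$;
\item\label{f:range} for each type realised at $w$, the range of $f$ contains at
least two elements of that type at $w$, or the only one if there is just one.
\end{enumerate}
\end{lemma}
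\begin{proof}
Mark two elements of each type realised at $w$, or the only one, so that $d$ is
among the marked elements. A colour class $K$ then has at most
$\min(|K|,2\cdot2^{n-k})=|K'|$ marked elements. Extend them to a subset of $K$
of size exactly $|K'|$, and map $K'$ bijectively onto this subset. If $d\in K$,
then $d$ lies in both sets, and we choose a bijection that fixes it. Let $f$ be
the union of these bijections.
\end{proof}

The small model has one world for each statement `$d$ is in $C$ somewhere' that
needs a witness.

\begin{theorem}\label{thm:small}
Every satisfiable $\SDL$ concept with $n$ subconcepts is satisfiable in a model
with at most $2^{n+1}$ elements and at most $n2^{n+1}$ worlds.
\end{theorem}
\begin{proof}
With the notation above, let
\[
W'=\{(d,C)\in\Delta'\times\Sigma \mid d\in C^{\I_w}\text{ for some }w\in W\}.
\]
Then $(d_0,C_0)\in W'$ and $|W'|\le n2^{n+1}$. For each $x=(d,C)\in W'$, choose
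a world $w_x\in W$ at which $d$ belongs to $C$, and let $f_x$ be an injection
given by Lemma~\ref{lem:injection} for $w_x$ and $d$. Define a model
$(W',\Delta',\J)$ as follows, writing $w$ for $w_x$ and $f$ for $f_x$:
\begin{itemize}[nosep]
\item $A^{\J_x}=f^{-1}(A^{\I_w})$;
\item $a^{\J_x}$ is the unique $e$ with $f(e)=a^{\I_w}$, and is undefined if
there is no such $e$;
\item $(e,e')\in r^{\J_x}$ iff, at $w$, some $r$-successor of $f(e)$ has the
same type as $f(e')$.
\end{itemize}

\begin{claim}\label{cl:truth}
For all $C\in\Sigma$, $x\in W'$ and $e\in\Delta'$, we have $e\in C^{\J_x}$ iff
$f_x(e)\in C^{\I_{w_x}}$.
\end{claim}

We use induction on $C$, again writing $w$ and $f$ for $w_x$ and $f_x$. The
cases $A$ and $\{a\}$ hold by definition, and the Boolean cases are immediate.

\smallskip\noindent\emph{Case $C=\exists r.D$.}
Suppose that $(e,e')\in r^{\J_x}$ and $e'\in D^{\J_x}$. By induction, $D$ is in
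the type of $f(e')$ at $w$. Some $r$-successor of $f(e)$ has this type, so
$f(e)\in C^{\I_w}$. Conversely, suppose that $f(e)$ has an $r$-successor
$g\in D^{\I_w}$ at $w$. By~\ref{f:range}, some $f(e')$ has the type of $g$. Then
$(e,e')\in r^{\J_x}$, and $e'\in D^{\J_x}$ by induction.

\smallskip\noindent\emph{Cases $C=\exists u.D$ and $C=\{\iota D\}$.}
By induction, $D^{\J_x}=f^{-1}(D^{\I_w})$. Membership in $D^{\I_w}$ depends only
on the type at $w$, so \ref{f:range} and the injectivity of $f$ give
\[
\min(|D^{\J_x}|,2)=\min(|D^{\I_w}|,2).
\]
This settles both cases. Indeed, $\exists u.D$ is the whole domain if $D$ is
non-empty, $\{\iota D\}$ coincides with $D$ if $D$ is a singleton, and each of
them is empty otherwise.

\smallskip\noindent\emph{Case $C=\Diamond D$.}
Suppose that $e\in D^{\J_y}$ for some $y\in W'$. By induction, $f_y(e)$ belongs
to $D$ at $w_y$, so $\Diamond D$ is in its colour. By~\ref{f:colour}, the
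elements $f_y(e)$, $e$ and $f(e)$ have the same colour, so $f(e)\in C^{\I_w}$.
Conversely, suppose that $f(e)\in C^{\I_w}$. By~\ref{f:colour}, $\Diamond D$ is
in the colour of $e$, and hence $y=(e,D)$ is in $W'$. By~\ref{f:fix} and the
choice of $w_y$, the element $f_y(e)=e$ belongs to $D$ at $w_y$. By induction,
$e\in D^{\J_y}$, and so $e\in C^{\J_x}$.

\smallskip
This proves Claim~\ref{cl:truth}. For $x=(d_0,C_0)$, the element $f_x(d_0)=d_0$
belongs to $C_0$ at $w_x$. Hence $d_0\in C_0^{\J_x}$.
\end{proof}

We can now derive the main theorem of~\cite{AM23}.

\begin{theorem}\label{thm:main}
Satisfiability of $\SDL$ formulas in partial models, with constant domains and
without the RDA, is \NExp-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:internal}, $\varphi$ is satisfiable iff $C_\varphi$ is. Guess
a model for the symbols of $C_\varphi$ within the bounds of
Theorem~\ref{thm:small}; it has size $2^{O(|\varphi|)}$. Compute the extensions
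of the subconcepts bottom-up, in time polynomial in this size, and accept if
$C_\varphi$ is non-empty at some world.

For hardness, we use a theorem of Marx~\cite{Marx99}; see
also~\cite[Theorem~5.26]{GKWZ03}. Consider propositional modal formulas
evaluated at the points of a product $W\times\Delta$ of non-empty sets, with a
diamond $\Diamond_1$ that quantifies over the first coordinate and a diamond
$\Diamond_2$ that quantifies over the second. Their satisfiability problem,
which is that of $\Sfive\times\Sfive$, is \NExp-hard. Read the variables of such
a formula as concept names, $\Diamond_1$ as $\Diamond$, and $\Diamond_2$ as
$\exists u$. This gives a concept $C$ with the same semantics, and $C$ is
satisfiable iff $\neg(C\sqsubseteq\bot)$ is.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for total models, under the RDA, or with both
conditions. Hardness uses no terms. If $\M$ is total, then by~\ref{f:range}
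every name in $C_0$ denotes at every $x\in W'$. As noted in~\cite{AM23}, the RDA
can be expressed in the language: add the conjunct
$\Diamond\{a\}\sqsubseteq\Box\{a\}$ for each name $a$ in the formula. In all
cases, names that do not occur can be given one fixed value.
\end{remark}

\section{Reasoning in temporal free description logics}
\label{sec:temporal}

For completeness, we also prove Theorems~3 and~4 and Corollary~1
of~\cite{AM23}. The idea is the same as there, and is due to Degtyarev, Fisher
and Lisitsa~\cite{DFL02}: a counter is the cardinality of a concept. We only
shorten the encoding. A single until formula describes the whole computation, so
no translation between finite and infinite traces is needed.

\begin{theorem}\label{thm:temporal}
With constant domains, and on partial as well as on total traces, formula
satisfiability is undecidable for
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
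\item $\mathbf{LTL}_{\ALCOu}$ and $\mathbf{LTL}^f_{\ALCOu}$ without the RDA;
\item $\mathbf{LTL}_{\ALCOud}$ and $\mathbf{LTL}^f_{\ALCOud}$ with or without
the RDA.
\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{two-counter machine} has finitely many states, among them $q_0\neq q_h$,
and a finite non-empty set $P$ of transitions $(p,o,i,q)$, where $p,q$ are
states, $o\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$ and $i\in\{1,2\}$.
Such a transition moves from $p$ to $q$ and leaves counter $3-i$ unchanged.
According to $o$, it adds $1$ to counter $i$, subtracts $1$ from it (which
requires a positive value), or leaves it unchanged (which requires the value
$0$). It is undecidable whether a given machine can reach the state $q_h$ from
the configuration $(q_0,0,0)$~\cite{Minsky67}.

Take concept names $B$, $R_1$, $R_2$, and $Q_q$ for each state $q$. Let $\tau$
be an individual name in case~(i), and $\iota B$ in case~(ii). Define
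\begin{align*}
\mathsf{at}_q &= (\top\sqsubseteq Q_q)\wedge
   \textstyle\bigwedge_{p\neq q}(Q_p\sqsubseteq\bot),\\
\mathsf{keep}_i &= (\Next R_i\equiv R_i),\\
\mathsf{inc}_i &= (\neg R_i)(\tau)\wedge(\Next R_i\equiv R_i\sqcup\{\tau\}),\\
\mathsf{dec}_i &= R_i(\tau)\wedge(\Next R_i\equiv R_i\sqcap\neg\{\tau\}),\\
\mathsf{zero}_i &= (R_i\sqsubseteq\bot)\wedge\mathsf{keep}_i,\\
\mathsf{step} &= \textstyle\bigvee_{(p,o,i,q)\in P}
   (\mathsf{at}_p\wedge o_i\wedge\mathsf{keep}_{3-i}\wedge\Next\mathsf{at}_q),\\
\chi &= \mathsf{at}_{q_0}\wedge(R_1\sqcup R_2\sqsubseteq\bot)\wedge
   \mathsf{step}\wedge(\mathsf{step}\Until\mathsf{at}_{q_h}).
\end{align*}
We show that, in each setting of the theorem, $\chi$ is satisfiable iff $q_h$ is
reachable.

$(\Rightarrow)$ Let $\chi$ hold at instant $0$ of any trace. There is $m>0$ such
that $\mathsf{at}_{q_h}$ holds at $m$ and $\mathsf{step}$ holds at all $t<m$.
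The formulas $\mathsf{at}_q$ exclude each other, so each $t\le m$ has a unique
state $p_t$ for which $\mathsf{at}_{p_t}$ holds. Put
$c_t=(p_t,|R_1^{\I_t}|,|R_2^{\I_t}|)$, so that $c_0=(q_0,0,0)$. An assertion
holds only if its term denotes. Hence $\mathsf{inc}_i$ adds exactly one element
to $R_i$, and $\mathsf{dec}_i$ removes exactly one. By induction on $t<m$, the
cardinalities stay finite, and any disjunct of $\mathsf{step}$ that holds at $t$
gives a transition from $c_t$ to $c_{t+1}$. Finally, $p_m=q_h$.

$(\Leftarrow)$ Let $(p_t,v_1^t,v_2^t)$, for $0\le t\le m$, be a computation from
$(q_0,0,0)$ with $p_m=q_h$; note that $m>0$. Take $\Delta=\mathbb{N}$. At $t$,
interpret $Q_{p_t}$ as $\mathbb{N}$, every other $Q_q$ as $\emptyset$, and $R_i$
as $\{j\mid j<v_i^t\}$. If $t<m$ and an element enters or leaves $R_1$ or $R_2$
between $t$ and $t+1$, call it $d_t$; otherwise let $d_t=0$. Make $\tau$ denote
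$d_t$ at $t$, directly in case~(i) and by setting $B^{\I_t}=\{d_t\}$ in
case~(ii). Let all individual names other than $\tau$ denote $0$ throughout.
This finite trace satisfies $\chi$ at $0$, and so does the infinite trace
obtained by repeating $\I_m$. Both are total, and in case~(ii) both obey the
RDA.
\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}

The proof of Theorem~\ref{thm:small} rests on two features of $\SDL$. First,
with a single $\Sfive$ modality, the colour of an element is the same at all
worlds. Second, roles are non-rigid and cannot count, so each world can be
rebuilt from two elements of each type. Names require only that the maps $f_x$
be injective, and descriptions only that we mark two elements of a type where
one would otherwise do.

The first feature is lost with several agents, or over $\mathbf{K}$. The second
is lost with number restrictions, and so in $\mathcal{C}^2$. We therefore do not
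reprove the more general results of~\cite{AKMW24,AHKMW25,GR25}. It would be
interesting to see whether injections, applied level by level in a tree-shaped
model, give a comparably short proof for several agents.

\end{document}
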